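# When Markov Policies Suffice for Reinforcement Learning with Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise preferences can describe goals, such as cyclic majority judgments, that no scalar reward describes. Recent work identified one model of such preferences, the *Markov decision contest*, in which an agent loses nothing by using a stationary policy. We prove the converse. A continuous pairwise preference over long-run behaviour has a stationary optimal policy in every unichain aperiodic environment if and only if it is a Markov decision contest. For arbitrary pairwise preferences over finite trajectories, the same holds once contests are allowed outcome-dependent discounting. We also characterize the preferences that can be optimized by deterministic policies, by time-dependent Markov policies, and by policies with bounded memory. The last are exactly the contests played on a finite automaton. Finally, we show that cyclic preferences force discounting outside unichain environments, and that the episodic characterization is stable under approximation.

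## 1. Introduction

Reinforcement learning with pairwise preferences seeks a policy that no other policy beats in a head-to-head comparison. The comparisons need not be transitive. In the general formulation they depend on whole trajectories, so an optimal policy may depend on the whole history (Chen et al., 2022; Wang et al., 2023; Swamy et al., 2024). Over a long horizon, such a policy can be too large to store.

Colaço Carr, Panangaden, Precup and Van Roy (2026) asked whether Markov policies can do as well. They gave a positive answer for Markov decision contests, in which two behaviours are compared through one randomly chosen timestep of each. This is a strong restriction on the user, who may instead compare clips, totals, or entire conversations. Their result leaves open which of these richer preferences can also be optimized without memory.

We answer that question, using the existence of simple optimal policies as the hypothesis. We show three things:

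1. **Contests are the only preferences with stationary solutions.** This holds for long-run preferences (Section 4), and for episodic and continuous infinite-horizon preferences (Section 5). We assume no transitivity, independence, or temporal axiom.
2. **The other standard policy classes also have exact characterizations** (Section 6). In particular, bounded memory suffices exactly for contests on finite automata, even if the memory may be randomized and redesigned for each environment.
3. **The episodic characterization is stable** (Section 7). If stationary policies are always nearly optimal, then the preference is close to a contest.

**Table 1.** Summary of contributions. Each row is an equivalence.

| Setting | Policies that always suffice | Preferences | Theorem |
|---|---|---|---|
| Long-run, unichain | Stationary | Markov decision contests | 4.2 |
| Episodic | Stationary | Discounted contests | 5.2 |
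| Continuing, continuous | Stationary | Contests with discounts below 1 | 5.3 |
| Episodic | Bounded memory | Contests on finite automata | 6.2 |
| Episodic | Stationary deterministic | Ratios of two returns | 6.4 |
| Episodic | One stationary policy for all starts | Scalar returns | 6.4 |
| Fixed horizon | Time-dependent Markov | A contest followed by a scalar return | 6.5 |

## 2. Preliminaries

Fix a finite set $\mathcal Z$ of *outcomes*, which record what the user sees at one timestep. An *environment* has finitely many states, a finite set of actions at each state, an initial distribution $\mu$, and transition probabilities $P(\cdot\mid s,a)$ on $(\mathcal Z\times\mathcal S)\cup\{\text{stop}\}$. Each action either ends the interaction or emits an outcome and moves to a new state. The emitted sequence $\tau=\tau_1\tau_2\cdots$ is the *trajectory*. Separating outcomes from states lets us vary the environment while the preference stays fixed.

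An environment is *episodic* if its transition graph is acyclic, and *continuing* if it never stops. A continuing environment is *unichain and aperiodic* if every stationary deterministic policy induces one recurrent class, and that class is aperiodic.

### 2.1 Policies

A general policy may randomize and may use all past states, actions and outcomes. A *Markov* policy uses only the time and the current state. A *stationary* policy uses only the current state. Both may randomize.

A policy with *$k$ memory states* acts on the current state and a memory in $\{1,\dots,k\}$. The memory is initialized from the first state and updated from each observed transition, possibly at random. The case $k=1$ gives the stationary policies.

### 2.2 Preference Margins

**Definition 2.1.** A *margin* is a real function on pairs of trajectories with $M(\tau,\tau')=-M(\tau',\tau)$. An *episodic margin* is defined on finite words and is otherwise arbitrary. A *continuing margin* is defined on infinite words and is bounded and measurable.

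We extend $M$ bilinearly to distributions, as in Fishburn (1982). If $p^\pi$ is the trajectory law of a policy $\pi$, its *optimality gap* is $\sup_{\pi'}M(p^{\pi'},p^\pi)$, where $\pi'$ ranges over all policies. The policy is *optimal* if the gap is zero. A class of policies *suffices for $M$* if it contains an optimal policy in every environment of the relevant kind.

A trajectory is *simple* if it is finite (episodic case) or eventually periodic (continuing case). A *lottery* is a finitely supported distribution on simple trajectories. Any lottery can be emitted by one action followed by states that offer no choice. A *cycle* consists of three lotteries with $M(p_1,p_2)$, $M(p_2,p_3)$ and $M(p_3,p_1)$ all positive.

We identify a trajectory with its point mass, write $\varnothing$ for the empty word, and write $wp$ for $p$ with the word $w$ prepended.

## 3. Related Work

**Pairwise preferences.** Gilbert et al. (2015) and Shani et al. (2024) study comparisons of final outcomes. The closest work is Colaço Carr et al. (2026), who prove that stationary policies suffice in unichain contests and who also describe a discounted variant. These papers start from a form of preference. We derive the form.

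**The reward hypothesis.** Pitis (2019), Shakerinava and Ravanbakhsh (2022), and Bowling et al. (2023) derive Markov rewards with transition-dependent discounting from expected-utility axioms and a temporal axiom. Haskell (2026) studies history-dependent recursive preferences. Equation (3) below is a pairwise counterpart of the temporal $\gamma$-indifference axiom of Bowling et al. Here it is a conclusion, and it allows cycles.

**Memory in games on graphs.** Gimbert and Zielonka (2005) and Bouyer et al. (2021) characterize memoryless and finite-memory optimality for transitive preferences, through conditions called monotony and selectivity. Our results concern preferences that need not be transitive, and they give explicit formulas.

**Borrowed tools.** Sufficiency uses the occupancy-measure argument of Derman and Strauch (1966). Linearizing around a background lottery follows the local-utility idea of Machina (1982). Counting residuals goes back to Nerode (1958), and Colcombet et al. (2014) use residuals to measure memory in safety games. Lemma A.2 is a known fact about locally dependent operators (Brešar and Šemrl, 1999). Appendix A.1 uses the standard sup-convolution. Appendix A.4 uses the inability of stationary policies to randomize between staying and leaving, which is familiar from multi-objective MDPs (Brázdil et al., 2011).

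## 4. Long-Run Preferences

The *long-run law* $\nu^\pi$ of a policy is the weak limit, when it exists, of
$$\frac1n\sum_{t=1}^n\operatorname{Law}(\tau_t\tau_{t+1}\cdots).$$
It is a shift-invariant distribution on infinite words, and it records the frequency of every finite pattern. Write $\bar\nu$ for the distribution of the first outcome under $\nu$.

**Definition 4.1.** A *long-run margin* is a skew-symmetric function $K$ on pairs of shift-invariant distributions that is jointly weakly continuous and affine in each argument. A policy $\pi$ is *long-run optimal* if $\nu^\pi$ exists and $K(\nu^\pi,\nu^{\pi'})\ge0$ whenever $\nu^{\pi'}$ exists.

For example, a user may compare randomly chosen clips, as in Christiano et al. (2017). Every skew-symmetric rule for comparing clips of a given length defines a long-run margin. So does every uniform limit of such margins. Markov decision contests are the case of clips of length one.

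**Theorem 4.2.** *For a long-run margin $K$, the following are equivalent.*

1. *Every unichain aperiodic environment has a stationary policy that is long-run optimal.*
2. *$K$ is a Markov decision contest: for some skew-symmetric $m:\mathcal Z\times\mathcal Z\to\mathbb R$,*
$$K(\nu,\nu')=\sum_{z,z'}\bar\nu(z)\,\bar\nu'(z')\,m(z,z').\tag{1}$$

*Proof.* See Appendix A.1.

Thus any long-run sensitivity to the order of outcomes makes every stationary policy suboptimal in some environment. The proof gives such an environment with only one state that offers a choice, between two actions.

## 5. Preferences over Trajectories

Given $\gamma:\mathcal Z\to[0,\infty)$, let $\Gamma_t(\tau)=\prod_{i<t}\gamma(\tau_i)$. A *return with discount $\gamma$* is a function of the form $f(\tau)=c+\sum_t\Gamma_t(\tau)r(\tau_t)$.

**Definition 5.1.** A margin is a *discounted contest* if, for some $\gamma$, some return $f$ with discount $\gamma$, and some skew-symmetric $m$,
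$$M(\tau,\tau')=\sum_{t,t'}\Gamma_t(\tau)\,\Gamma_{t'}(\tau')\,m(\tau_t,\tau'_{t'})+f(\tau)-f(\tau').\tag{2}$$

Equivalently, $M(\tau,\tau')=\phi(\tau)^\top B\,\phi(\tau')$ for a skew-symmetric matrix $B$. The feature vector $\phi(\tau)$ consists of the constant $1$ and the discounted counts $\sum_t\Gamma_t(\tau)\mathbf 1\{\tau_t=z\}$.

### 5.1 Episodic Problems

**Theorem 5.2.** *For an episodic margin $M$, the following are equivalent.*

1. *Stationary policies suffice for $M$.*
2. *There is $\gamma:\mathcal Z\to[0,\infty)$ such that, for all outcomes $z$ and trajectories $\tau,\tau',v$,*
$$M(z\tau,v)-M(z\tau',v)=\gamma(z)\,[M(\tau,v)-M(\tau',v)].\tag{3}$$
3. *$M$ is a discounted contest.*

*Proof.* See Appendix A.3.

In particular, such a margin is determined at every horizon by its values on trajectories of length at most two. Lengths zero and one determine $B$. If $M\ne0$, equation (3) then determines $\gamma$.

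### 5.2 Continuing Problems

We now allow all continuing environments, including multichain ones.

**Theorem 5.3.** *Let $M$ be a continuing margin.*

1. *If $M$ is continuous in the product topology, then stationary policies suffice if and only if $M$ is a discounted contest with $\gamma(z)<1$ for every $z$.*
2. *Without continuity, if stationary policies suffice, then (3) holds on simple trajectories for some $\gamma:\mathcal Z\to[0,1]$. If $M$ also has a cycle, then $\gamma(z)<1$ for some $z$.*

*Proof.* See Appendix A.4.

By part (2), no preference can have a cycle, ignore finite prefixes, and always admit stationary solutions. A restriction such as the unichain assumption is therefore needed for every cyclic preference that ignores finite prefixes.

**Example 5.4 (Step-by-step comparison).** Let $M(\tau,\tau')=\sum_t\beta^t m(\tau_t,\tau'_t)$ with $0<\beta<1$. Apply (3) to trajectories that differ only in their first outcomes, $a$ and $b$. This gives
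$$\beta[m(a,v_2)-m(b,v_2)]=\gamma(z)[m(a,v_1)-m(b,v_1)]$$
for all $v_1,v_2$. Hence $m(a,\cdot)-m(b,\cdot)$ is constant. Stationary policies suffice for this margin only when $m$ is a difference of scalar rewards.

## 6. Other Policy Classes

### 6.1 Bounded Memory

Let $\mathcal F$ be the space of real functions on simple trajectories, modulo constants.

**Definition 6.1.** The *residual* of $M$ after a word $w$ is the linear map
$$R_w:q\mapsto\big(\tau\mapsto M(w\tau,q)\big)$$
from finitely supported signed measures on simple trajectories to $\mathcal F$. The *index* $\operatorname{ind}(M)$ is the number of nonzero residuals, counted up to positive scalar multiples.

A deterministic finite automaton reading $\tau$ passes through states $y_1,y_2,\dots$, where $y_t$ is its state before reading $\tau_t$. We call $M$ a *contest on the automaton* if it has the form (2) after each outcome $\tau_t$ is replaced by $(y_t,\tau_t)$. Let $\operatorname{mem}(M)$ be the least $k$ for which policies with $k$ memory states suffice, or $\infty$ if there is none.

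**Theorem 6.2.** *For every nonzero episodic margin,*
$$\operatorname{mem}(M)\le\operatorname{ind}(M)\le\operatorname{mem}(M)+\tfrac12|\mathcal Z|\operatorname{mem}(M)^2.$$
*The first inequality is an equality unless two nonproportional residuals have the same one-dimensional range. Moreover, $\operatorname{ind}(M)$ is the least number of states of an automaton on which $M$ is a contest. Hence bounded memory suffices if and only if $M$ is a contest on a finite automaton.*

*Proof.* See Appendix A.5.

**Example 6.3 (Bradley–Terry win probabilities).** Let $G$ be a nonconstant undiscounted sum of rewards, and let $M(\tau,\tau')=\tanh((G(\tau)-G(\tau'))/2)$. As functions of $e^{G(\tau)}$, the columns of $M$ are rational with infinitely many distinct poles. So $M$ has infinite rank. Contests on finite automata have finite rank, so no bounded amount of memory suffices.

### 6.2 Deterministic Policies and Scalar Rewards

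**Theorem 6.4.** *Let $M$ be an episodic margin.*

1. *Stationary deterministic policies suffice if and only if $M(\tau,\tau')=f(\tau)g(\tau')-g(\tau)f(\tau')$ for returns $f$ and $g\ge0$ with a common discount.*
2. *Every episodic environment has one stationary policy that is optimal from all initial distributions if and only if $M(\tau,\tau')=f(\tau)-f(\tau')$ for a return $f$.*

*Proof.* See Appendix A.6.

When $g>0$, part (1) ranks policies by $\mathbb E f/\mathbb E g$, which is a weighted utility (Chew, 1983). Part (2) identifies the operational property that separates scalar rewards from all other pairwise preferences.

### 6.3 Fixed Horizons

Now let $M$ be defined on words of length $N$, and consider episodic environments that always emit $N$ outcomes. Discounts may depend on time, so that $\Gamma_t(\tau)=\prod_{i<t}\gamma_i(\tau_i)$ with $\gamma_i\ge0$.

**Theorem 6.5.** *Markov policies suffice for $M$ if and only if, for some $1\le n\le N$, some discounts, and some functions $b_t$, $r_t$ and $g\ge0$,*
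$$M(\tau,v)=\sum_{t\le n}\Gamma_t(\tau)\,b_t(\tau_t,v)+\Gamma_n(\tau)\,g(\tau_n,v)\,f(\tau),\tag{4}$$
*where $f(\tau)=\sum_{t>n}r_t(\tau_t)\prod_{n<i<t}\gamma_i(\tau_i)$.*

*Proof.* See Appendix A.7.

The case $n=N$ is a time-varying contest, and it includes comparisons of final outcomes. When $n<N$, only a scalar return matters after time $n$, although its weight may depend on the opponent.

The second phase cannot be omitted. For $\mathcal Z=\{0,1\}$ and $N=2$, the margin $\operatorname{sign}(\tau_1+\tau_2-v_1-v_2)$ satisfies (4) with $n=1$. It does not with $n=2$, because its two residuals after one step are not proportional.

## 7. Approximate Optimality

**Theorem 7.1.** *There is an absolute constant $C$ with the following property. Let $M$ be an episodic margin with $|M|\le1$. Suppose every episodic environment has a stationary policy with gap at most $\varepsilon\le1$. Then there is a discounted contest $\widehat M$, with discounts in $[0,1]$, such that*
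$$|M(\tau,v)-\widehat M(\tau,v)|\le C\varepsilon^{1/4}H(\tau)H(v)$$
*for all $\tau,v$. Here $H(\tau)=1+\sum_t\Gamma_t(\tau)\le1+|\tau|$.*

*Proof.* See Appendix A.8.

The bound does not depend on the number of outcomes. Conversely, if $M$ is uniformly within $\delta$ of a contest, that contest's stationary solutions have gap at most $\delta$ for $M$.

## 8. Conclusion

Markov decision contests were introduced as a tractable model of pairwise preferences. We have shown that their form is forced by the requirement that stationary policies always suffice. Allowing bounded memory adds only a finite automaton.

Our theorems quantify over environments, so other preferences may have Markov solutions in particular environments. We have not fully classified discontinuous preferences over infinite trajectories. We also do not know the best dependence on $\varepsilon$ and the horizon in Theorem 7.1.

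## Appendix A. Proofs

### A.1 Proof of Theorem 4.2

**(2) implies (1).** Call a state-action distribution $x$ *balanced* if $\sum_a x(s',a)=\sum_{s,a}x(s,a)P(s'\mid s,a)$ for all $s'$. Colaço Carr et al. (2026, Sections 4.3 and 5.2) prove the following. In a unichain environment, for every skew-symmetric margin on state-action pairs, some stationary policy has limiting state-action frequencies that no balanced distribution beats.

Apply this to the margin obtained by averaging $m$ over emitted outcomes. The resulting policy has a long-run law, because Cesàro averages of a finite Markov chain converge. If an opponent has a long-run law $\nu'$, then $\bar\nu'$ is induced by any limit point of its average state-action frequencies. Such a limit point is balanced. So the stationary policy is long-run optimal.

**(1) implies (2).** Extend $K$ by homogeneity to finite shift-invariant measures. It is then additive in each argument. For a nonempty word $u$, let $\nu_u$ be the long-run law of $uuu\cdots$. These periodic laws are weakly dense among shift-invariant distributions (Parthasarathy, 1961).

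Fix $u$ and put $F=K(\cdot,\nu_u)$. We will prove
$$F(\nu)=\sum_z\bar\nu(z)F(\nu_z).\tag{5}$$
This is trivial if $F=0$. Otherwise, fix a word $y$ with $F(\nu_y)\ne0$.

**(a) Independent blocks.** Let $p$ be a finitely supported distribution on nonempty words, and concatenate independent blocks drawn from $p$. For a finite pattern $\sigma$, let $\Lambda(p)(\sigma)$ be the expected number of occurrences of $\sigma$ that begin in the first block. By the law of large numbers, $\Lambda(p)$ is the long-run law multiplied by the mean block length. On a fixed support, $\Lambda(p)(\sigma)$ is a polynomial in $p$. Hence $\Phi(p)=F(\Lambda(p))$ is continuous there.

Rare long blocks contribute additively. Suppose the part of $p_n$ on a fixed finite set converges to $p$. Suppose its remaining mass lies on finitely many words $w_jy_j^n$, with probabilities $(\eta_j+o(1))/(n|y_j|)$. Then
$$\Lambda(p_n)\to\Lambda(p)+\sum_j\eta_j\nu_{y_j}.\tag{6}$$
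Indeed, a short first block is followed by $|\sigma|$ short blocks with probability tending to one. A first block $w_jy_j^n$ contains $n|y_j|\nu_{y_j}(\sigma)+O(1)$ starting positions of $\sigma$.

**(b) A local claim.** Let $W$ consist of all words of lengths $1,\dots,\ell$, where $\ell\ge2$. Let $p$ have full support on $W$, and take $0<\rho<\min p/4$. Fix an outcome $z$ and distinct words $\tau,\tau'\in W$ of length less than $\ell$. Put $d=\tau-\tau'$ and
$$h(b)=\Phi(p+b_1d+b_2\,zd),\qquad b\in[-2\rho,2\rho]^2.$$
For $\lambda>0$ and $b\in[-\rho,\rho]^2$, define
$$h_\lambda(b)=\max_{c\in[-\rho,\rho]^2}\{h(b+c)-\lambda\|c\|_2^2\}.\tag{7}$$
We claim that some maximizer has $c_1=c_2$. Let $c$ be any maximizer.

**(c) The environment.** Each block starts from $\mu$, which has three states in its support.

- The decision state $s_*$ has probability $2\rho$. Its action $i\in\{1,2\}$ emits $\tau$ with probability $\frac12+\frac{c_i}{2\rho}$, and $\tau'$ otherwise.
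- The state $s_z$ has probability $2\rho$. It emits $z$ and moves to $s_*$.
- The state $s_0$ has probability $1-4\rho$. It emits a word from the normalization of $p+b_1d+b_2\,zd-\rho(\tau+\tau'+z\tau+z\tau')$. This measure is positive on $W$.

The last transition of a block draws the next state from $\mu$.

Now add rare long blocks. For $B>0$ and large $n$, state $s_0$ instead emits $u^n$ with probability $B/((1-4\rho)n|u|)$. Action $i$ instead emits $y^n$ with probability $\eta_i/(2\rho n|y|)$. We choose $\eta_1,\eta_2\ge0$ and a constant $C_0$ so that
$$\eta_iF(\nu_y)=C_0-\lambda c_i^2.$$
Under every policy, $s_0$ is reachable from every state and can return to itself in one step. So the environment is unichain and aperiodic.

**(d) Proof of the claim.** Consider the opponent that uses action 1 in blocks begun at $s_*$, and action 2 in blocks begun at $s_z$. By (6), its unnormalized long-run law tends to $B\nu_u+X_*$, where
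$$F(X_*)=h(b+c)+2C_0-\lambda\|c\|_2^2.$$
For stationary action probabilities converging to $\xi$, the limit is $B\nu_u+X_\xi$. With $\bar c=\xi_1c_1+\xi_2c_2$, we have
$$F(X_\xi)=h(b+(\bar c,\bar c))+2C_0-2\lambda(\xi_1c_1^2+\xi_2c_2^2).$$
Take an optimal stationary policy for each $n$, and pass to a convergent subsequence. Its limit $\xi$ satisfies
$$0\le K(B\nu_u+X_\xi,\;B\nu_u+X_*)=B\,[F(X_\xi)-F(X_*)]+K(X_\xi,X_*).$$
The last term is bounded independently of $B$. Letting $B\to\infty$ along a subsequence gives $F(X_\xi)\ge F(X_*)$ for some $\xi$. Since $\xi_1c_1^2+\xi_2c_2^2\ge\bar c^2$, the point $(\bar c,\bar c)$ also maximizes (7).

**(e) Invariance.** For large $\lambda$, all maximizers in (7) lie in $[-\rho/2,\rho/2]^2$, because $h$ is bounded. Let $e=(1,-1)$, and let $c$ be a diagonal maximizer at $b$. For small $s$, using $c-se$ at $b+se$ gives
$$h_\lambda(b+se)\ge h_\lambda(b)-2\lambda s^2.$$
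The same inequality holds with the two points exchanged. So $h_\lambda$ has derivative zero along $e$, and is constant in that direction. Since $h_\lambda\to h$ as $\lambda\to\infty$, so is $h$ near zero.

Thus, on the open simplex over $W$, the function $\Phi$ is constant along every direction
$$(z\tau-z\tau')-(\tau-\tau').\tag{8}$$
By taking small steps, it is constant along linear combinations of these directions. By continuity, this extends to the closed simplex.

**(f) Sorting.** Fix an outcome $o$. Apply (8) with $\tau'=o$ to successive suffixes of a word $wo$. Modulo the directions (8), this gives
$$wo-o\equiv\sum_t(w_to-o).$$
The right side does not depend on the order of the outcomes in $w$. Since $\ell$ is arbitrary, $F(\nu_{wo})=F(\nu_{w'o})$ whenever $w'$ is a permutation of $w$.

Any shift-invariant distribution $\nu$ is a limit of laws $\nu_{w_jo}$ with $|w_j|\to\infty$. Sort each $w_j$ so that equal outcomes are adjacent. The sorted laws converge to $\sum_z\bar\nu(z)\nu_z$, which proves (5).

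By density, (5) holds with $K(\cdot,\nu')$ in place of $F$, for every $\nu'$. Applying it in both arguments gives (1), with $m(z,z')=K(\nu_z,\nu_{z'})$. ∎

### A.2 Lemmas on Residuals

These lemmas apply to both episodic and continuing margins. Write $R=R_\varnothing$ and $(T_wf)(\tau)=f(w\tau)$, so that $R_{wu}=T_uR_w$. Note that $R=0$ only if $M$ vanishes on simple trajectories, because $M(v,v)=0$.

Two elements of $\mathcal F$ *conflict* if both are nonzero and they are not positive multiples of each other.

**Lemma A.1.** *Suppose $R_{w_0}q,\dots,R_{w_k}q$ conflict pairwise, for some lottery $q$ and some $k\ge1$. Then some environment has no optimal policy with $k$ memory states.*

*Proof.* (a) Choose a finite set $V$ of simple trajectories on which the functions still conflict pairwise. Restrict them to $V$, subtract their means, and normalize them to distinct Euclidean unit vectors $e_0,\dots,e_k$. Define lotteries $p_j(v)=(1+e_j(v))/|V|$.

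For each $i$, the value $M(w_ip_j,q)$ is a strictly increasing affine function of $\langle e_i,e_j\rangle$. So $j=i$ beats every other choice by at least some $\Delta>0$.

(b) With probability $1-\theta$, the environment starts in a state that emits $q$. Otherwise it draws $i$ uniformly and starts in a chain that emits $w_i$ and leads to a common state $s_*$. If $w_i$ is empty, it starts at $s_*$. Action $j$ at $s_*$ emits $p_j$.

(c) Every policy has a law of the form $(1-\theta)q+\theta p$. Let $p^*$ correspond to the policy that chooses $j=i$. Its margin against any other policy is
$$\theta(1-\theta)\,[M(p^*,q)-M(p,q)]+\theta^2M(p^*,p).\tag{9}$$

(d) A policy with $k$ memory states chooses $j=i$ with probability
$$\frac1{k+1}\sum_i\sum_{y=1}^k\Pr(y\mid i)\,\pi(i\mid s_*,y)\le\frac{k}{k+1}.$$
So the bracket in (9) is at least $\Delta/(k+1)$. The term $M(p^*,p)$ is bounded, since the supports lie in a fixed finite set. For small $\theta$, (9) is positive for all such policies. ∎

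**Lemma A.2.** *Let $A,A'$ be nonzero residuals. If $Aq$ and $A'q$ are linearly dependent for every lottery $q$, then $A,A'$ are proportional or have the same one-dimensional range.*

*Proof.* Dependence is the vanishing of homogeneous quadratic polynomials in $q$. It therefore extends from lotteries to all finitely supported signed measures.

Suppose $A$ has rank at least two, and write $A'q=c(q)Aq$ when $Aq\ne0$. If $Aq$ and $Aq'$ are independent, then $c(q)=c(q+q')=c(q')$. If they are dependent, compare both with a third, independent image. So $c$ is constant, and $A'-cA$ vanishes outside a proper subspace. Hence $A'=cA$.

The case where $A'$ has rank at least two is symmetric. If both have rank one, evaluate at a point outside both kernels. ∎

**Lemma A.3.** *Suppose $R\ne0$ and policies with $k$ memory states suffice. Then $\operatorname{ind}(M)\le k+|\mathcal Z|k^2/2$. Moreover, $\operatorname{ind}(M)\le k$ if $k=1$, or if no two nonproportional residuals have the same one-dimensional range.*

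*Proof.* (a) Call two nonzero residuals *separated* if they are negatively proportional, or if their values at some lottery are independent. For a finite pairwise separated family, one lottery makes all the values conflict. To find it, avoid the zeros of finitely many nonzero polynomials on a common finite simplex. By Lemma A.1, such a family has at most $k$ members.

(b) Suppose no two nonproportional residuals share a one-dimensional range. By Lemma A.2, residuals that are not positive multiples of each other are separated. So $\operatorname{ind}(M)\le k$. This covers the case where $R$ has rank one: if $Rq=g(q)f$, then $R_wq=g(q)T_wf$, with the same $g$ for every $w$.

(c) Now suppose $R$ has rank at least two. Let $a\ge1$ count the residuals of rank at least two, up to positive multiples. Let $b$ count the distinct ranges of rank-one residuals. Representatives of these classes are pairwise separated, so $a+b\le k$.

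If $R_w$ has rank one, write $w=w'zu$, where $w'$ is the longest prefix whose residual has rank at least two. Then $R_{w'z}q=g(q)f$ and $R_wq=g(q)T_uf$. Up to scalars, there are at most $a|\mathcal Z|$ choices for $g$ and $b$ choices for $T_uf$. Counting signs,
$$\operatorname{ind}(M)\le a+2|\mathcal Z|ab\le k+|\mathcal Z|k^2/2.$$
If $k=1$, then $a=1$ and $b=0$. ∎

**Lemma A.4.** *If every column $M(\cdot,v)$ lies in the span of finitely many features $\phi$, then $M(\tau,v)=\phi(\tau)^\top B\phi(v)$ for a skew-symmetric $B$.*

*Proof.* Choose a basis $\psi_i$ of the span, and finitely supported signed measures $d_i$ with $\psi_j(d_i)=\mathbf 1\{i=j\}$. By skew-symmetry, the rows also lie in the span. Expanding in both arguments gives $M(\tau,v)=\sum_{i,j}\psi_i(\tau)M(d_i,d_j)\psi_j(v)$. ∎

**Lemma A.5.** *Stationary policies suffice for episodic discounted contests, and for continuing discounted contests with $\max\gamma<1$.*

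*Proof.* For any policy, let $x(s,a)=\mathbb E\sum_t\Gamma_t\mathbf 1\{s_t=s,a_t=a\}$. Then
$$\sum_a x(s',a)=\mu(s')+\sum_{s,a,z}x(s,a)P(z,s'\mid s,a)\gamma(z).\tag{10}$$
Conversely, given a nonnegative solution $x$, let $\pi(a\mid s)$ be proportional to $x(s,a)$, and arbitrary where these all vanish. For this stationary policy, the corresponding linear system in the state weights has a unique solution. This is because its transition operator is nilpotent or a contraction. So $\pi$ realizes $x$.

The nonnegative solutions of (10) therefore form a polytope, all of which is realized by stationary policies. The vector $\mathbb E\phi$ is affine in $x$. The minimax theorem and skew-symmetry give an unbeaten point of the polytope. ∎

### A.3 Proof of Theorem 5.2

Assume $M\ne0$, since the zero margin satisfies all three statements. If stationary policies suffice, Lemma A.3 gives index one. So $R_z=\gamma(z)R$ with $\gamma(z)\ge0$, which is (3).

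Given (3), telescoping over the prefixes of $\tau$ yields
$$M(\tau,v)=M(\varnothing,v)+\sum_t\Gamma_t(\tau)\,[M(\tau_t,v)-M(\varnothing,v)].$$
Every column is thus a return with discount $\gamma$. By Lemma A.4, $M$ is a discounted contest. Lemma A.5 gives the remaining implication. ∎

### A.4 Proof of Theorem 5.3

**(a) The recursion.** Suppose stationary policies suffice. If $R=0$, take $\gamma=0$. Otherwise, Lemma A.3 gives $R_z=\gamma(z)R$ with $\gamma\ge0$. Since $T_z$ cannot increase the oscillation of a bounded function, $\gamma\le1$. In either case, on simple trajectories,
$$M(z\tau,v)=b(z,v)+\gamma(z)M(\tau,v)\tag{11}$$
for some function $b$.

**(b) Continuous margins.** Uniform continuity makes the oscillation of $T_z^nRv$ tend to zero. Hence $\gamma(z)<1$. Iterating (11) shows that every column is a return. Lemma A.4 gives (2) on simple trajectories, and density extends it to all trajectories. Lemma A.5 gives the converse.

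**(c) The undiscounted case.** Suppose $\gamma\equiv1$ and $p_1,p_2,p_3$ form a cycle. We derive a contradiction. Taking $\tau=zzz\cdots$ in (11) gives $b=0$, so finite prefixes of simple trajectories are irrelevant. We may therefore assume that the union $W$ of the three supports consists of periodic trajectories.

Let $q_0$ be the lottery proportional to
$$M(p_2,p_3)\,p_1+M(p_3,p_1)\,p_2+M(p_1,p_2)\,p_3.$$
It has full support on $W$. Put $U=M(\cdot,q_0)$, $d=p_1-p_3$ and $d'=p_2-p_3$. Direct expansion gives
$$U(d)=U(d')=0,\qquad M(d,d')\ne0.\tag{12}$$

**(d) We may assume $U$ does not take exactly two values on $W$.** Suppose it does. Then $d$ has total mass zero on each level set. By (12), $M(\cdot,d')$ is nonconstant on one of them. So, for small $s\ne0$, the function $U_s=M(\cdot,q_0+sd')$ takes at least three values. Also $U_s(d')=0$.

Choose $d_0$ on $W$ with total mass zero and $U(d_0)\ne0$. Replace $q_0$ by $q_0+sd'$, and replace $d$ by $d-(U_s(d)/U_s(d_0))d_0$. For small $s$, (12) still holds.

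**(e) Three options.** Now $U$ is constant on $W$ or takes at least three values. So there are $e\in W$ and a full-support lottery $p$ on $W$ with $U(e)=U(p)$. Perturbing $p$ along $d$, we can also ensure $M(e-p,d')\ne0$. Choose $\eta,\theta>0$ small enough that $p\pm\eta d'$ are lotteries and
$$q_0=(1-\theta)q+\theta(e+p)/2$$
for a lottery $q$.

The environment emits $q$ with probability $1-\theta$, and otherwise starts at a state with three actions. The first emits one period of $e$ and returns to that state. The other two leave for good and emit $p+\eta d'$ or $p-\eta d'$.

**(f) No stationary policy is optimal.** Up to finite prefixes, the attainable laws are
$$q_0+\theta\,[\alpha(e-p)+\beta d'],\qquad|\alpha|\le\tfrac12,\quad|\beta|\le\eta(\tfrac12-\alpha).$$
Since $U(e-p)=U(d')=0$, the margin of $(\alpha,\beta)$ against $(0,\beta')$ is $\theta^2\alpha\beta'M(e-p,d')$. A stationary policy either stays forever or leaves almost surely, so it has $\alpha=\pm\frac12$. One of the opponents with $\beta'=\pm\eta/2$ beats it. ∎

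### A.5 Proof of Theorem 6.2

Suppose the index is finite. Choose one representative $A_y$ for each class of nonzero residuals, and let $R$ represent the initial class. For each $y$ and $z$, write $T_zA_y=\gamma(y,z)A_{y'}$ with $\gamma(y,z)\ge0$. If $T_zA_y=0$, choose $y'$ arbitrarily. This defines an automaton with $\operatorname{ind}(M)$ states.

The residual after $\tau_1\cdots\tau_{t-1}$ is $\Gamma_tA_{y_t}$. Telescoping gives
$$M(\tau,v)=M(\varnothing,v)+\sum_t\Gamma_t\,[(A_{y_t}v)(\tau_t)-(A_{y_t}v)(\varnothing)].$$
By Lemma A.4, $M$ is a contest on this automaton. Applying Lemma A.5 to the product of the environment and the automaton gives $\operatorname{mem}(M)\le\operatorname{ind}(M)$.

Conversely, in a contest on an automaton, each residual is a nonnegative multiple of a map determined by the automaton's state. So the automaton has at least $\operatorname{ind}(M)$ states. Lemma A.3 gives the remaining claims. ∎

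### A.6 Proof of Theorem 6.4

**(a) Part (1), necessity.** By Theorem 5.2, $M(\tau,v)=\phi(\tau)^\top B\phi(v)$. There is no cycle, since a single choice among its three lotteries would have no deterministic solution.

Let $\mathcal C$ be the convex cone generated by the vectors $\phi(\tau)$. Its nonzero points are positive multiples of feature means of lotteries. It has an interior point $x$, because the features of words of length at most one form a basis.

Suppose $B$ has rank at least four. Its restriction to $\{d:d^\top Bx=0\}$ is then nonzero, because that subspace has codimension at most one. Choose $d,d'$ in it with $d^\top Bd'>0$. For small $s>0$, the points $x+sd$, $x+sd'$ and $x-s(d+d')$ give a cycle, a contradiction.

So $B$ has rank zero or two. Rank zero is trivial. In rank two, $x^\top By=f(x)g(y)-g(x)f(y)$ for linear forms $f,g$. The image of $\mathcal C$ under $(f,g)$ cannot be the whole plane, since that would give a cycle. It therefore lies in a closed half-plane. After a rotation, $g\ge0$.

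**(b) Part (1), sufficiency.** Backward induction maximizes any return by a stationary deterministic policy. So every attainable vector $(\mathbb Ef,\mathbb Eg)$ is a convex combination of the vectors of those policies. All lie in the upper half-plane. If one is zero, it is unbeaten. Otherwise, one with the smallest polar angle is unbeaten.

**(c) Part (2).** Sufficiency again follows by backward induction. For necessity, suppose $Rv$ and $Rv'$ are independent. Build the two-action state $s_*$ of Lemma A.1 for these functions, and add states that emit $v$ and $v'$.

Start at $s_*$ with probability $\theta$, and otherwise at the state for $v$. By (9), a policy that is optimal for all small $\theta$ must choose the first action surely. Using $v'$ instead, it must choose the second action surely. This is impossible, so $R$ has rank at most one.

If $M\ne0$, it follows that $M(\tau,v)=g(v)(f(\tau)-f(v))$ with $f$ nonconstant. Skew-symmetry gives $g(\tau)=g(v)$ whenever $f(\tau)\ne f(v)$, so $g$ is constant. Absorb it into $f$. Then $f$ is a column of $M$ plus a constant, which is a return by Theorem 5.2. ∎

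### A.7 Proof of Theorem 6.5

**(a) Residuals at a common time.** Here a residual after $t$ outcomes takes values in the functions on $\mathcal Z^{N-t}$, modulo constants. Suppose Markov policies suffice. The construction of Lemma A.1, applied to two words of equal length, shows that their residuals never conflict at a lottery.

Let $n$ be the first time at which the nonzero residuals are not all positively proportional, or $n=N$ if there is none. For $t<n$, choose a residual $A_t$ at time $t$, nonzero if possible. Then $T_zA_{t-1}=\gamma_t(z)A_t$ with $\gamma_t(z)\ge0$, for $1\le t<n$.

**(b) Time $n$.** If $n=N$, all residuals at time $n$ vanish, and we take $f=0$. Otherwise, Lemma A.2 shows that the nonzero ones share a one-dimensional range. So $R_wq=g_w(q)f$ for $|w|=n$, with $g_w(q)g_{w'}(q)\ge0$ on all lotteries.

Suppose some $g_w$ takes both signs. Its zero set then cuts the interior of every sufficiently large finite simplex. Every $g_{w'}$ vanishes on that cut, and so is a nonnegative multiple of $g_w$. This contradicts the choice of $n$.

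Hence each $g_w$ has one sign. Evaluating at a mixture shows that the signs agree. Replacing $f$ by $-f$ if necessary, we get $T_zA_{n-1}v=g(z,v)f$ with $g\ge0$.

**(c) Unrolling.** Choose functions $F_t(\cdot,v)$ representing $A_tv$, with $F_0=M$. For $t<n$,
$$F_{t-1}(z\tau,v)=b_t(z,v)+\gamma_t(z)F_t(\tau,v).$$
At time $n$, we have $F_{n-1}(z\tau,v)=b_n(z,v)+g(z,v)f(\tau)$. Together these give (4).

For words $u$ of a common length, the functions $T_uf$ do not conflict. They are positive multiples of $R_{wu}v$, for fixed $w,v$ with $g_w(v)>0$. The same unrolling therefore gives the stated form of $f$.

**(d) Sufficiency.** By the minimax theorem, an optimal history-dependent policy exists. After $n$ outcomes, switch to a Markov policy that maximizes the expectation of $f$ from every state. Since $\Gamma_ng\ge0$, this cannot lower the margin against any trajectory.

Each such margin is now linear in $x_t(s,a)=\mathbb E[\Gamma_t\mathbf 1\{s_t=s,a_t=a\}]$, for $t\le n$. The Markov rule $\pi_t(a\mid s)\propto x_t(s,a)$ reproduces these quantities, by induction on $t$. The resulting Markov policy is optimal. ∎

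### A.8 Proof of Theorem 7.1

Write $\|f\|=\sup f-\inf f$. Fix an outcome $z$ and put $T=T_z$. Then $\|Tf\|\le\|f\|$, and $\|Rq\|\le2$ for every lottery $q$.

**(a) One opponent.** Let $f=Rq$, and suppose $0<\Delta<\min_{c\ge0}\|Tf-cf\|$. By compactness, the strict inequality persists on some finite set of trajectories. On that set, the dual unit ball of $\|\cdot\|$ consists of the differences of two lotteries. Separation gives such a difference $d$ with $Tf(d)\ge\Delta$ and $f(d)\le0$.

Choose another difference $d_0$ with $f(d_0)\ge\|f\|/2$, and put $s=\Delta/(2\|f\|)\le1/2$. Then $(d-sd_0)/(1+s)$ is a difference $p-p'$ of lotteries, and
$$Tf(p-p')\ge\Delta/3,\qquad f(p-p')\le-\Delta/6.$$
Use the environment of Lemma A.1 with prefixes $z,\varnothing$ and actions $p,p'$. For every stationary policy, the bracket in (9) is at least $\Delta/12$. Taking $\theta=\Delta/32\le1/16$ gives a gap of at least $\Delta^2/700$. Hence $\min_{c\ge0}\|Tf-cf\|\le27\sqrt\varepsilon$.

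Since $\|Tf\|\le\|f\|$, replacing $c$ by $\min(c,1)$ at most doubles the error. Put $\delta=54\sqrt\varepsilon$. Every lottery $q$ then has a coefficient $c\in[0,1]$ with $\|TRq-cRq\|\le\delta$.

**(b) A common coefficient.** Choose $v_0$ such that $f_0=Rv_0$ satisfies $\|f_0\|\ge\frac12\sup_v\|Rv\|$. We may assume $f_0\ne0$. Let $\gamma(z)=c_0$ be its coefficient.

For any $f=Rv$, let $\eta$ be its distance from the line through $f_0$. Write $f=af_0+e$ with $\|e\|=\eta$. Then $|a|\le4$, so
$$\|Tf-c_0f\|\le4\delta+2\eta.\tag{13}$$
Let $c_1$ and $c_2$ be the coefficients of $f$ and $(f+f_0)/2$. The triangle inequality gives
$$\|(c_0-c_2)f_0+(c_1-c_2)f\|\le4\delta.$$
If $\eta>0$, then $|c_1-c_2|\le4\delta/\eta$ and $|c_0-c_2|\,\|f_0\|\le4\delta+2|c_1-c_2|$. Since $\|f\|\le\min(2,2\|f_0\|)$,
$$\|Tf-c_0f\|\le9\delta+24\delta/\eta.\tag{14}$$
Use (13) when $\eta\le\sqrt\delta$, and (14) otherwise. Equation (3) then holds up to the error $\kappa=9\delta+24\sqrt\delta=O(\varepsilon^{1/4})$.

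**(c) The contest.** Define a signed measure on words of length at most one by
$$\iota(\tau)=\varnothing+\sum_t\Gamma_t(\tau)(\tau_t-\varnothing).$$
Then $\widehat M(\tau,v)=M(\iota(\tau),\iota(v))$ is a discounted contest. Iterating the approximate form of (3), with $\tau'=\varnothing$, gives
$$|M(\tau,v)-M(\iota(\tau),v)|\le\kappa H(\tau).$$
The absolute masses of $\iota(\tau)$ sum to at most $2H(\tau)$. Applying the same bound in the second argument gives
$$|M(\tau,v)-\widehat M(\tau,v)|\le\kappa H(\tau)+2\kappa H(\tau)H(v)\le3\kappa H(\tau)H(v).$$
This proves the theorem. ∎
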